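\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}

\title{Graph Coloring and the Limits of Semidefinite Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirka, Smedira, and Williamson propose to $k$-color a graph containing a $K_k$ by adding costs to the semidefinite program of Karger, Motwani, and Sudan. The costs are chosen so that an optimal dual solution has rank $n-k+1$, which forces the primal solution to have rank $k-1$. We determine the values of $k$ for which such a dual solution guarantees a $k$-coloring. Without costs, it does so for every $k$, provided the optimal value is $-1/(k-1)$. With arbitrary real costs, it does so if and only if $k\le 3$. For each $k\ge4$, deciding $k$-colorability remains NP-complete when a primal solution of rank $k-1$ is supplied.

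The critical case is $k=4$. We settle it by proving that no subset of the two-dimensional sphere, measurable or not, contains exactly one vertex of every inscribed regular tetrahedron. In particular, the circumsphere of the unit regular tetrahedron has chromatic number at least five; to our knowledge, the best previous lower bound was four. The proof uses no computer search. It produces a finite graph by compactness, without a bound on its size.
\end{abstract}

\section{Introduction}

A {\em $k$-coloring} of a graph $G=(V,E)$ assigns one of $k$ colors to each vertex so that the two ends of every edge differ. We write $n=|V|$, and $K_k$ denotes a clique on $k$ vertices. Following the work of Lov\'asz \cite{Lovasz79}, Karger, Motwani, and Sudan \cite{KMS98} relaxed coloring to the {\em strict vector chromatic number} program (SVCN). This program assigns a unit vector $v_i$ to each vertex and minimizes $\alpha$ subject to $v_i\cdot v_j=\alpha$ on all edges. A $k$-coloring gives a solution with $\alpha=-1/(k-1)$, by sending the color classes to the vertices of a regular simplex in $\R^{k-1}$. Mirka, Smedira, and Williamson \cite{MSW22} (MSW) call this a {\em reference solution}.

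MSW ask when duality forces a semidefinite program (SDP) to return a reference solution. They show that for $(k-1)$-trees, (SVCN) has an optimal dual solution of {\em sufficiently high rank}, meaning rank at least $n-k+1$. They also show that this is impossible for a graph with a $K_k$ and two distinct $k$-colorings. To handle such graphs they introduce a symmetric cost matrix $C$ and the programs
\[
\begin{array}{lll@{\qquad}lll}
\text{(CP)}&\text{minimize}& C\bullet X &\text{(CD)}&\text{maximize}&\sum_i y_i-\frac{2}{k-1}\sum_{e\in E}z_e\\
&\text{subject to}&X_{ij}=-\frac1{k-1},\ \ \forall (i,j)\in E, &&\text{subject to}&S=C-\sum_i y_iE_{ii}-\sum_{e\in E}z_eE_e,\\
&&X_{ii}=1,\ \ \forall i\in V, &&&S\succeq0.\\
&&X\succeq0,
\end{array}
\]
Here $E_{ii}$ and $E_e$ are the symmetric $0/1$ matrices supported on the entry $ii$ and on the edge $e$. Given a $k$-coloring of a graph with a $K_k$, MSW construct costs for which (CD) has an optimal solution of sufficiently high rank.

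Their larger aim is to go in the other direction. They suggest that the Colin de Verdi\`ere invariant \cite{CDV90} might supply the costs and the high-rank dual solution, and that a coloring could then be obtained from the low-rank primal solution. For $k=4$ this would give a new proof of the four-color theorem. All of their theorems, however, concern graphs already known to be $k$-colorable. In this paper we ask whether that hypothesis can be removed: does sufficiently high dual rank imply that a coloring exists?

Our first result is that for (SVCN) it does. If $G$ has a $K_k$, the optimal value is $-1/(k-1)$, and some optimal dual solution has sufficiently high rank, then $G$ is uniquely $k$-colorable (Theorem \ref{thm:nocost}).

Our main result is that with costs the implication holds exactly when $k\le3$. For every $k\ge4$ there is a graph with a $K_k$ that is not $k$-colorable, together with a real cost matrix for which (CD) has an optimal solution of sufficiently high rank and (CP) has a unique optimal solution, of rank $k-1$ (Theorem \ref{thm:cost}). Moreover, $k$-colorability remains NP-complete when a solution of rank $k-1$ is part of the input (Theorem \ref{thm:np}).

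The known gaps between vector colorings and colorings \cite{KMS98,FLS04} use vectors of high dimension, whereas we are allowed only $k-1$ dimensions. For all sufficiently large $k$, examples do follow from Raigorodskii's exponential lower bound on the chromatic numbers of spheres \cite{Raigorodskii12}. The difficulty is to reach $k=4$, and for this we prove the following.

\begin{theorem}\label{thm:sphere}
No subset of the unit sphere in $\R^3$ contains exactly one vertex of every inscribed regular tetrahedron.
\end{theorem}

Let $\chi(r)$ be the number of colors needed for the sphere of radius $r$ in $\R^3$ if points at Euclidean distance one must differ in color. Theorem \ref{thm:sphere} gives $\chi(\sqrt{3/8})\ge5$. Simmons \cite{Simmons76} proved $\chi(r)\ge4$ for $r\ge1/\sqrt3$, and Cherkashin and Voronov \cite{CV22} extended this to all $r>1/2$. Four colors suffice for $r$ near $1/2$ and again at $r=1/\sqrt2$ (see \cite[Table 1]{CV22}), so they suffice at radii on both sides of ours. Voronov, Neopryatnaya, and Dergachev \cite{VND22} showed by computer that $\chi(r)\ge5$ at two other radii, those of the icosahedron and the great icosahedron. There is also recent work on small spheres \cite{CV26} and on comparing arbitrary colorings with measurable ones \cite{Davies26,KKV26}. We do not use that work, and we know of no earlier bound above four at the tetrahedral radius. No bound from the theta function can give five here, since the sphere is itself a solution to (SVCN) of value $-1/3$.

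Theorem \ref{thm:sphere} can also be read as a Kochen--Specker theorem \cite{KS67} for the tetrahedral measurements of a qubit. Cabello \cite{Cabello03} proved such a theorem for measurements with eight outcomes. Caves, Fuchs, Manne, and Renes \cite{CFMR03} showed that the {\em continuous} functions with constant sum on all inscribed regular tetrahedra are spanned by the spherical harmonics of degrees $0,1,2$, and $5$. We cannot assume continuity or measurability, because we need a statement about finite graphs.

The paper is organized as follows. Section \ref{sec:prelim} collects the facts we need. Section \ref{sec:nocost} treats (SVCN), and Section \ref{sec:cost} derives the results for (CP) from Theorem \ref{thm:sphere}. Section \ref{sec:sphere} proves Theorem \ref{thm:sphere}. Section \ref{sec:conc} returns to planar graphs and lists some open questions.

\section{Preliminaries}\label{sec:prelim}

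Throughout, $k\ge2$. A positive semidefinite matrix has rank at most $d$ exactly when it is the Gram matrix of vectors in $\R^d$, and we pass freely between the two descriptions. We use complementary slackness in the following form (see \cite{Alizadeh95}).

\begin{fact}\label{fact:cs}
If $X$ is feasible for (CP) and $(y,z,S)$ is feasible for (CD), their objective values differ by $S\bullet X\ge0$. If $S,X\succeq0$ and $S\bullet X=0$, then $SX=0$, and so $\rank(S)+\rank(X)\le n$.
\end{fact}

\begin{definition}
A {\em high-rank certificate} for $G$ and $C$ is a feasible solution to (CD) with $\rank(S)\ge n-k+1$ whose value equals that of some feasible solution to (CP).
\end{definition}

The Gram matrix of $m\geq 2$ unit vectors with pairwise inner products $-1/(k-1)$ has eigenvalues $k/(k-1)$, with multiplicity $m-1$, and $(k-m)/(k-1)$. This gives the following.

\begin{observation}\label{obs:simplex}
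There are at most $k$ unit vectors with pairwise inner products $-1/(k-1)$, and $k$ such vectors span a space of dimension $k-1$.
\end{observation}

\begin{lemma}\label{lem:rigid}
Suppose $G$ has a $K_k$. Let $X$ and $X'$ be feasible for (CP), with $\rank(X)=k-1$ and the range of $X'$ contained in the range of $X$. Then $X'=X$.
\end{lemma}

\begin{proof}
Write $X=WW^T$, where $W$ has rows $v_i\in\R^{k-1}$. Then $X'=WMW^T$ for a symmetric matrix $M$. For all $i,j$ in the clique, including $i=j$, we have $v_i^T(M-I)v_j=0$. These vectors span $\R^{k-1}$, so $M=I$.
\end{proof}

We need two more classical facts.

\begin{fact}[de Bruijn and Erd\H{o}s \cite{dBE51}]\label{fact:compact}
If every finite subgraph of a graph is $k$-colorable, then so is the graph.
\end{fact}

\begin{fact}\label{fact:so3}
A proper closed subgroup of $SO(3)$ is cyclic, dihedral, a copy of $SO(2)$ or $O(2)$, or the rotation group of a Platonic solid. Hence two rotations about different axes, each of order at least six (possibly infinite), generate a dense subgroup of $SO(3)$.
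\end{fact}

\section{The Program without Costs}\label{sec:nocost}

The dual of (SVCN), in the form given by MSW, maximizes $-\tr(S)$ over the $n\times n$ matrices $S\succeq0$ that vanish on pairs of distinct nonadjacent vertices and satisfy $\sum_{i\ne j}S_{ij}\ge1$. In this section we show that a solution of sufficiently high rank to this dual yields a coloring.

\begin{theorem}\label{thm:nocost}
Suppose $G$ has a $K_k$, and that (SVCN) and its dual have feasible solutions of value $-1/(k-1)$, the dual one of rank at least $n-k+1$. Then $G$ is uniquely $k$-colorable, and its reference solution is the only optimal solution to (SVCN), up to isometry.
\end{theorem}

The proof applies the Gegenbauer polynomial of degree two to each entry of the primal solution. That this preserves positive semidefiniteness goes back to Schoenberg \cite{Schoenberg42}.

\begin{proof}
The optimal solutions to (SVCN) are the feasible solutions to (CP). Each such $X$ satisfies
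\[
S\bullet X=\tr(S)-\frac1{k-1}\sum_{i\ne j}S_{ij}\le0 .
\]
Hence $S\bullet X=0$, and $X$ has rank exactly $k-1$ by Fact \ref{fact:cs} and Observation \ref{obs:simplex}. If $X$ and $X'$ are feasible, their average also has rank $k-1$, and its range contains both of their ranges. So $X'=X$ by Lemma \ref{lem:rigid}.

Let $v_i\in\R^{k-1}$ be the vectors of this unique solution. We claim that every $X_{ij}$ is $1$ or $-1/(k-1)$. This is clear for $k=2$. For $k\ge3$, let
\[
Y_{ij}=\frac{(k-1)X_{ij}^2-1}{k-2}
=\frac{k-1}{k-2}\left(v_iv_i^T-\frac{I}{k-1}\right)\bullet\left(v_jv_j^T-\frac{I}{k-1}\right).
\]
The second expression shows that $Y\succeq0$. The fixed points of $t\mapsto((k-1)t^2-1)/(k-2)$ are exactly $1$ and $-1/(k-1)$. Thus $Y$ is feasible, so $Y=X$, and the claim follows.

By Observation \ref{obs:simplex}, the $v_i$ take at most $k$ distinct values, and so they define a $k$-coloring. Every $k$-coloring has $X$ as its reference solution, so the coloring is unique.
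\end{proof}

\section{The Program with Costs}\label{sec:cost}

When costs are present, the matrix $Y$ above is still feasible, but it need not be optimal. The main results of this section show that no other argument can take its place.

\begin{theorem}\label{thm:cost}
If $k\le3$, every graph with a high-rank certificate for some cost matrix is $k$-colorable. For every $k\ge4$, there are a graph $G$ with a $K_k$ and a real cost matrix $C$ such that $G$ and $C$ have a high-rank certificate, (CP) has a unique optimal solution, this solution has rank $k-1$, and $G$ is not $k$-colorable.
\end{theorem}

\begin{theorem}\label{thm:np}
For every $k\ge4$ there is a finite set $P$ of unit vectors in $\R^{k-1}$ for which the following problem is NP-complete. Given a graph with a $K_k$, and an assignment of vectors from $P$ to its vertices that is feasible for (CP), decide whether the graph is $k$-colorable.
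\end{theorem}

We first note that costs can single out any feasible solution of rank $k-1$.

\begin{lemma}\label{lem:expose}
Suppose $G$ has a $K_k$ and $X$ is feasible for (CP) with rank $k-1$. Then there is a cost matrix $C$ for which $X$ is the unique optimal solution and a high-rank certificate exists.
\end{lemma}

\begin{proof}
Let $C$ be the orthogonal projection onto the kernel of $X$. Taking $y=0$, $z=0$, and $S=C$ gives a dual solution of rank $n-k+1$ and value $0=C\bullet X$. Any optimal $X'$ has $CX'=0$, so its range lies in that of $X$. Lemma \ref{lem:rigid} gives $X'=X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
A certificate gives feasible vectors in $\R^{k-1}$. For $k=2$ they are $\pm1$. For $k=3$ the vectors of adjacent vertices differ by a rotation through $\pm2\pi/3$, so each connected component uses at most three vectors. In both cases we obtain a $k$-coloring.

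Now let $k=4$, and join two unit vectors of $\R^3$ when their inner product is $-1/3$. The copies of $K_4$ in this infinite graph are the inscribed regular tetrahedra. A color class of a $4$-coloring would contain exactly one vertex of each, contradicting Theorem \ref{thm:sphere}. By Fact \ref{fact:compact}, some finite subgraph is not $4$-colorable, and we may enlarge it to contain a $K_4$. Its vertices form a feasible solution to (CP) of rank three.

To pass from $k$ to $k+1$, add a vertex adjacent to all others and give it the vector $(0,1)\in\R^{k-1}\times\R$. Replace each old vector $v$ by $(\sqrt{1-1/k^2}\,v,\,-1/k)$. All edges now have inner product $-1/k$, and the new graph has a $K_{k+1}$ and is not $(k+1)$-colorable. In every case Lemma \ref{lem:expose} supplies the costs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
The problem is in NP. We reduce from $k$-colorability \cite{GJ79}, using a critical graph as an equality gadget in the standard way. Let $P$ be the set of vectors used by the graph of Theorem \ref{thm:cost}. Delete edges from that graph one at a time until it first becomes $k$-colorable. Call the result $H$, and let $(u,v)$ be the last edge deleted. Every $k$-coloring of $H$ gives $u$ and $v$ the same color, while their vectors have inner product $-1/(k-1)$.

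Given a graph $G_0$, give each of its vertices the vector of $u$. Replace each edge $(i,j)$ of $G_0$ by a new copy of $H$, in which $u$ is identified with $i$ and $v$ is joined to $j$. Finally add a disjoint $K_k$. The resulting graph has a feasible assignment from $P$, and it is $k$-colorable exactly when $G_0$ is.
\end{proof}

In particular, for $k\ge4$, solutions of rank $k-1$ cannot be rounded to $k$-colorings in polynomial time unless $\mathrm{P}=\mathrm{NP}$, even when the graph is promised to be $k$-colorable.

\section{Tetrahedra on the Sphere}\label{sec:sphere}

We now prove Theorem \ref{thm:sphere}. Let $\Sph$ be the unit sphere in $\R^3$, let $e_1,e_2,e_3$ be the standard basis, and let $o=e_3$ be the north pole. Points $x,y\in\Sph$ are {\em adjacent}, written $x\sim y$, if $x\cdot y=-1/3$. A {\em tetrahedron} is a set of four pairwise adjacent points.

\begin{definition}
A {\em transversal} is a subset of $\Sph$ containing exactly one point of every tetrahedron. A number $d$ is {\em forbidden} if no transversal contains two points with inner product $d$.
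\end{definition}

The image of a transversal under an element of $O(3)$ is a transversal. Every adjacent pair lies in a tetrahedron, so $-1/3$ is forbidden. This gives a way to force points into a transversal, as in geometric proofs of the Kochen--Specker theorem (see \cite{GK96}).

\begin{observation}\label{obs:force}
If each of three vertices of a tetrahedron is adjacent to some point of a transversal $B$, then the fourth vertex is in $B$.
\end{observation}

The proof has three steps. We first find a second forbidden number. We then use it to show that, on certain circles around a point of a transversal, rotation through a fixed angle $\delta$ exchanges the transversal with its complement. Finally, we show that the rotations preserving the transversal on these circles have enough algebraic structure that $\delta$ must be one of them.

\subsection{A Second Forbidden Distance}

Deriving a new forbidden distance is a familiar step in coloring the plane \cite{EI20}, and the implicit function theorem is used for colorings of spheres in \cite{CV22}. We combine the two ideas to prove the following.

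\begin{lemma}\label{lem:forbidden}
There are forbidden numbers $d>-1/3$ arbitrarily close to $-1/3$.
\end{lemma}

We work near $o$. Identify the horizontal plane with $\C$, with real inner product $\langle\cdot,\cdot\rangle$. For $|w|<1$, let $\pi_+(w)$ be the point of the upper hemisphere above $w$. Put
\[
\zeta=e^{i\pi/3},\qquad \nu_1=e^{-i\pi/6},\qquad \nu_2=e^{7i\pi/6},\qquad \nu_3=i,\qquad v_j=-\tfrac13o+\tfrac{\sqrt8}3\nu_j .
\]
Then $\{o,v_1,v_2,v_3\}$ is a tetrahedron, and $\nu_1,\nu_2,\nu_3$ are perpendicular to $\zeta,\zeta^2,1$ respectively.

We describe the points forced by two points near $o$ and one point near $v_3$. The parameters are $(a,s,\beta,q)\in\C\times\R\times\C\times\Sph$, and we call $(0,0,\zeta,v_3)$ the {\em base point}.

\begin{definition}
A number $\xi\in\C$ is {\em constructible} if there is a smooth function $\Xi(a,s,\beta,q)$, defined near the base point and equal to $\xi$ there, such that every transversal containing $\pi_+(a)$, $\pi_+(a+s\beta)$, and $q$ also contains $\pi_+(a+s\,\Xi(a,s,\beta,q))$. We call $\Xi$ a {\em witness} for $\xi$.
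\end{definition}

The numbers $0$ and $\zeta$ are constructible, with witnesses $0$ and $\beta$.

\begin{lemma}\label{lem:rules}
The constructible numbers obey the following rules.
\begin{enumerate}
\item[(a)] If $\eta$ and $\eta'$ are constructible and $\ell\in\{1,2\}$, then the intersection of the lines $\eta+\R$ and $\eta'+\R\zeta^\ell$ is constructible. Given a witness $H'$ for $\eta'$, the new witness $\Xi$ can be chosen so that $\Xi-H'\in\R\zeta^\ell$ at $(0,0,\beta,v_3)$ for all $\beta$ near $\zeta$.
\item[(b)] If $\eta-N$, $\eta$, and $\eta+N$ are constructible for a real $N>0$, then so is $\eta-iN/\sqrt3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use unknowns $\xi\in\C$ and $\theta\in\R$. Let $x=\pi_+(a+s\xi)$. Let $u_j$ be the image of $e^{i\theta}\nu_j$ under the rotation about a horizontal axis that takes $o$ to $x$. Then $x$ and the three points $t_j=-\frac13x+\frac{\sqrt8}3u_j$ form a tetrahedron. For $y=\pi_+(a+sw)$, the identities $u_j\cdot x=0$ and $x\cdot y=1-|y-x|^2/2$ show that
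\[
t_j\sim y\quad\Longleftrightarrow\quad u_j\cdot(y-x)+\frac{|y-x|^2}{2\sqrt8}=0 .
\]
The expression on the right is smooth and vanishes at $s=0$. It therefore equals $s f_j(w)$, where $f_j(w)$ is a smooth function of $(a,s,\xi,\theta,w)$. At $a=s=0$ we have
\[
f_j(w)=\langle e^{i\theta}\nu_j,\,w-\xi\rangle .
\]
For each rule we impose three real equations on $(\xi,\theta)$, which make each $t_j$ adjacent to a point known to be in the transversal. It suffices to find a solution at the base point with nonsingular Jacobian in $(\xi,\theta)$. The implicit function theorem then gives a smooth solution $\xi=\Xi$, which is a witness by Observation \ref{obs:force}.

For (a), take $\ell=1$, and let $H,H'$ be witnesses for $\eta,\eta'$. Impose
\[
f_3(H)=0,\qquad f_1(H')=0,\qquad t_2\cdot q+\tfrac13=0 .
\]
When $a=s=0$ and $q=v_3$, the last equation reads $\frac89\left(\cos(\theta+2\pi/3)+\frac12\right)=0$. It does not involve $\xi$, and it has a simple root at $\theta=0$. At this root the first two equations are the independent linear conditions $\xi\in H+\R$ and $\xi\in H'+\R\zeta$. This proves both assertions of (a). For $\ell=2$, exchange the indices $1$ and $2$.

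For (b), let $H_-,H,H_+$ be witnesses for the three numbers, and impose $f_1(H_-)=f_2(H_+)=f_3(H)=0$. We have $\nu_1+\nu_2+\nu_3=0$ and $\nu_2-\nu_1=-\sqrt3$. So at the base point the sum of the three equations is $-\sqrt3N\cos\theta=0$, which has a simple root at $\theta=-\pi/2$. At this root the last two equations are
\[
\langle \zeta^2,\eta+N-\xi\rangle=0,\qquad \langle1,\eta-\xi\rangle=0 .
\]
They are independent, and their solution is $\xi=\eta-iN/\sqrt3$.
\end{proof}

These rules let us force a sequence of points that converges to $\pi_+(a)$ from alternating sides. The next lemma gives one step of that sequence, in a form that can be iterated.

\begin{lemma}\label{lem:contract}
The numbers $1$, $\bar\zeta$, and $-\frac23\zeta$ are constructible. There are a witness $\Xi$ for $-\frac23\zeta$, a closed disc $D$ centered at $\zeta$, and an $r>0$ such that $\Xi$ is defined and
\[
0<|\Xi|\le\tfrac34,\qquad -\Xi/|\Xi|\in D
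\]
whenever $|a|,|s|,|q-v_3|\le r$ and $\beta\in D$.
\end{lemma}

\begin{proof}
Apply rule (a) with $\eta\in\{0,\zeta\}$. From a constructible integer $j$ we obtain $j+\zeta$ and $j-1+\zeta$, and from $j+\zeta$ we obtain $j$ and $j+1$. Thus all elements of $\Z$ and of $\zeta+\Z$ are constructible. Rule (b) with $\eta=\zeta$ and $N=3$ gives $\zeta-i\sqrt3=\bar\zeta$. Rule (b) with $\eta=0$ and $N=1$ gives $-i/\sqrt3$.

Now apply rule (a) with $\eta=-i/\sqrt3$, $\eta'=0$, $H'=0$, and $\ell=1$. This gives $-\frac23\zeta$, with a witness such that $\Xi(0,0,\beta,v_3)\in\R\zeta$ for $\beta$ near $\zeta$. Choose $D$ so small that, for $\beta\in D$, this value is $-\kappa\zeta$ with $0.6\le\kappa\le0.7$. At these parameters $-\Xi/|\Xi|$ is exactly the center of $D$. Uniform continuity gives $r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:forbidden}]
The points adjacent to $v_1$ form a circle through $o$, with tangent direction $\zeta$ there. Parametrize it near $o$ by arc length as $p(\varepsilon)=\pi_+(\varepsilon\beta(\varepsilon))$, where $\beta$ is smooth and $\beta(0)=\zeta$. Let $\tau$ be the half-turn that exchanges $o$ with $v_3$ and $v_1$ with $v_2$, and put $q(\varepsilon)=\tau p(\varepsilon)$. Then $p(\varepsilon)\sim v_1$ and $q(\varepsilon)\sim v_2$.

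Suppose $p(\varepsilon)\cdot q(\varepsilon)$ is not forbidden. Then some transversal $B$ contains $p(\varepsilon)$ and $q(\varepsilon)$. It misses $v_1$ and $v_2$, so it contains $o$ or $v_3$. Hence either $B$ or $\tau B$ contains the triple
\[
\Delta(\varepsilon)=\{o,\,p(\varepsilon),\,q(\varepsilon)\}.
\]

Next we record an estimate. For $w=O(\varepsilon)$ we have
\[
\pi_+(w)\cdot q(\varepsilon)=\pi_+(w)\cdot v_3+o\cdot q(\varepsilon)-o\cdot v_3+O(\varepsilon^2).
\]
Since $o\cdot q(\varepsilon)=v_3\cdot p(\varepsilon)$, this gives
\begin{equation}\label{eq:offset}
\pi_+(w)\cdot q(\varepsilon)+\frac13=\frac{\sqrt8}3\left(\im w+\frac{\sqrt3}2\varepsilon\right)+O(\varepsilon^2).
\end{equation}
In particular, $p(\varepsilon)\cdot q(\varepsilon)$ tends to $-1/3$ strictly from above as $\varepsilon\to0^+$. It is therefore enough to show that for every small $\varepsilon_0>0$ there is an $\varepsilon\in(0,\varepsilon_0]$ such that no transversal contains $\Delta(\varepsilon)$.

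Evaluate witnesses for $\bar\zeta$ and $1$ at $(0,\varepsilon,\beta(\varepsilon),q(\varepsilon))$, and call the values $A(\varepsilon)$ and $A'(\varepsilon)$. Put
\[
a=\varepsilon A(\varepsilon),\qquad s_0=\varepsilon,\qquad \beta_0=A'(\varepsilon)-A(\varepsilon).
\]
Every transversal containing $\Delta(\varepsilon)$ contains $\pi_+(a)$ and $\pi_+(a+s_0\beta_0)$. As $\varepsilon\to0$ we have $a/\varepsilon\to\bar\zeta$ and $\beta_0\to1-\bar\zeta=\zeta$. So for small $\varepsilon_0$, the point $(a,s_0,\beta_0,q(\varepsilon))$ lies in the region of Lemma \ref{lem:contract} for all $\varepsilon\in(0,\varepsilon_0]$. With $\Xi$ as in that lemma, define
\[
\Xi_m=\Xi(a,s_m,\beta_m,q(\varepsilon)),\qquad s_{m+1}=-|\Xi_m|\,s_m,\qquad \beta_{m+1}=-\Xi_m/|\Xi_m| .
\]
The iteration never leaves the region. Thus every $s_m$ and $\beta_m$ is a continuous function on the whole of $(0,\varepsilon_0]$, and $|s_m|\le(3/4)^m\varepsilon$. Since $s_{m+1}\beta_{m+1}=s_m\Xi_m$, every transversal containing $\Delta(\varepsilon)$ contains all the points $\pi_+(a+s_m\beta_m)$. Let
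\[
g_m(\varepsilon)=\pi_+(a+s_m\beta_m)\cdot q(\varepsilon)+\tfrac13,\qquad g(\varepsilon)=\pi_+(a)\cdot q(\varepsilon)+\tfrac13 .
\]
If any of these functions vanishes at $\varepsilon$, then a transversal containing $\Delta(\varepsilon)$ would contain two adjacent points, and we are done.

For fixed $m$, induction shows that $\beta_m\to\zeta$ and $s_m/\varepsilon\to(-2/3)^m$ as $\varepsilon\to0^+$. Since $\im\bar\zeta=-\sqrt3/2$, equation \eqref{eq:offset} gives
\[
\lim_{\varepsilon\to0^+}\frac{g_m(\varepsilon)}{\varepsilon}=\frac{\sqrt6}3\left(-\frac23\right)^m .
\]
On the other hand, $g_m(\varepsilon_0)\to g(\varepsilon_0)$ as $m\to\infty$, and we may assume $g(\varepsilon_0)\ne0$. Choose $m$ so large that $g_m(\varepsilon_0)$ has the sign of $g(\varepsilon_0)$, and of such parity that $(-2/3)^m$ has the opposite sign. Then $g_m$ has a zero in $(0,\varepsilon_0)$.
\end{proof}

\subsection{Periods on Circles of Latitude}

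Write $[h,\varphi]=(\sqrt{1-h^2}\cos\varphi,\sqrt{1-h^2}\sin\varphi,h)$ for the point of height $h$ and longitude $\varphi\in\R/2\pi\Z$. Let $R_\lambda$ be the rotation about $o$ through $\lambda$, and let $\sigma$ be the reflection $[h,\varphi]\mapsto[h,-\varphi]$. Let $\B$ be the family of transversals containing $o$. For $B\in\B$, put $B_h=\{\varphi:[h,\varphi]\in B\}$, and let $\overline{B_h}$ be its complement in $\R/2\pi\Z$.

Consider again the point $p=p(\varepsilon)$ of the last proof. It is adjacent to $v_1$, and $p\cdot v_3=-\frac13+\frac{\sqrt6}3\varepsilon+O(\varepsilon^2)$. By Lemma \ref{lem:forbidden} there are arbitrarily small $\varepsilon>0$ for which $p\cdot v_3$ is forbidden. For such an $\varepsilon$, a transversal containing $p$ contains exactly one of $v_2$ and $o$. Let $b=p\cdot v_2$ and $c=p\cdot o$, and let $\gamma$ be the angle at $p$ between the arcs to $v_2$ and to $o$. As $\varepsilon\to0^+$, the directions of these arcs tend to $\nu_2$ and $-\zeta$, so $\gamma\to\pi/6$. We may therefore fix such an $\varepsilon$ with
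\[
-0.4<b<-0.3,\qquad 0.9<c<1,\qquad 25^\circ<\gamma<35^\circ .
\]
Now apply all the isometries that take $p$ to $o$. For each $B\in\B$, each $\varphi$, and each choice of sign, exactly one of $[b,\varphi]$ and $[c,\varphi\pm\gamma]$ is in $B$. That is,
\begin{equation}\label{eq:complement}
B_c=\overline{B_b}+\gamma=\overline{B_b}-\gamma\qquad\text{for all }B\in\B .
\end{equation}

\begin{definition}
The group of {\em periods} is $\Lambda=\{\lambda\in\R/2\pi\Z: B_b+\lambda=B_b\text{ for all }B\in\B\}$.
\end{definition}

By \eqref{eq:complement}, we get the same group if we use $c$ in place of $b$, and $2\gamma\in\Lambda$. For $h\in\{b,c\}$ define
\[
\B^h=\{B\in\B:[h,0]\in B\},\qquad \Gamma_h=\{g\in O(3):g\B^h=\B^h\},
\]
and let $F_h$ be the set of points of $\Sph$ that lie in every member of $\B^h$. The set $F_h$ contains $o$ and is invariant under $\Gamma_h$. The group $\Gamma_h$ contains $\sigma$, the reflection $\sigma_h$ that exchanges $o$ and $[h,0]$, and $R_\lambda$ for every $\lambda\in\Lambda$.

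\begin{observation}\label{obs:period}
Let $h\in\{b,c\}$. If $B_h+\lambda\subseteq B_h$ for all $B\in\B$, then $\lambda\in\Lambda$. The same conclusion holds if $\lambda\in B_h$ for all $B\in\B^h$.
\end{observation}

Indeed, applying the first hypothesis to $\sigma B$ gives $B_h-\lambda\subseteq B_h$, and so equality holds. Applying the second hypothesis to $R_{-\varphi}B$, for each $\varphi\in B_h$, gives the first.

\begin{lemma}\label{lem:dense}
Let $h\in\{b,c\}$ and $-1<\ell<1$. Then some point of height $\ell$ lies in no member of $\B^h$.
\end{lemma}

\begin{proof}
The group $\Gamma_h$ contains $R_{2\gamma}$ and $\sigma_hR_{2\gamma}\sigma_h$, which are rotations about different axes. Their order is at least six, since $50^\circ<2\gamma<70^\circ$. By Fact \ref{fact:so3}, $F_h$ is dense in $\Sph$. The neighbors of $[\ell,0]$ form a circle that is not horizontal. Rotating it about $o$, we see that the points with a neighbor of height $\ell$ form a band with nonempty interior. So some point of height $\ell$ is adjacent to a point of $F_h$.
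\end{proof}

Define $\delta\in(\pi/2,\pi)$ by
\begin{equation}\label{eq:delta}
\cos\delta=-\frac{1/3+b^2}{1-b^2},
\end{equation}
so that $[b,\varphi]\sim[b,\varphi+\delta]$ for all $\varphi$.

\begin{lemma}\label{lem:anti}
For all $B\in\B$ and $h\in\{b,c\}$ we have $B_h+\delta=\overline{B_h}$. In particular, $2\delta\in\Lambda$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:dense}, some point $[c,\delta']$ lies in no member of $\B^c$. Rotating, we find that $B_c$ and $B_c+\delta'$ are disjoint for every $B\in\B$. By \eqref{eq:complement}, the sets $B_b$ and $B_b+\delta'$ then cover the circle. Also $B_b$ and $B_b+\delta$ are disjoint, by the choice of $\delta$. Thus
\[
B_b+\delta\subseteq\overline{B_b}\subseteq B_b+\delta'\qquad\text{for all }B\in\B .
\]
Observation \ref{obs:period} gives $\delta-\delta'\in\Lambda$, so both inclusions are equalities. The case $h=c$ follows from \eqref{eq:complement}.
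\end{proof}

Lemma \ref{lem:anti} turns the absence of one point from a transversal into the presence of another. This produces many more periods.

\begin{lemma}\label{lem:mirror}
Let $h\in\{b,c\}$.
\begin{enumerate}
\item[(a)] If $[\ell,\alpha]$ and $[\ell,\alpha']$ are in $F_h$ and $-1<\ell<1$, then $\alpha-\alpha'\in\Lambda$.
\item[(b)] If $x$ and $y$ are linearly independent points of the orbit $\Gamma_ho$, then the reflection in the plane they span is in $\Gamma_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use Lemma \ref{lem:dense} to choose a point $[\ell,\psi]$ that is in no member of $\B^h$. Let $B\in\B^h$. If $\psi-\alpha\in B_h$, then $R_{\alpha-\psi}B$ belongs to $\B^h$ and so contains $[\ell,\alpha]$. This would put $[\ell,\psi]$ in $B$. Hence $\psi-\alpha\notin B_h$, and Lemma \ref{lem:anti} gives $\psi-\alpha+\delta\in B_h$. By Observation \ref{obs:period}, $\psi-\alpha+\delta\in\Lambda$. The same holds for $\alpha'$, and we subtract.

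For (b), we may conjugate within $\Gamma_h$ and assume that $x=o$ and $y=[\ell,\alpha]$. Both $y$ and $\sigma y=[\ell,-\alpha]$ are in $F_h$, so $2\alpha\in\Lambda$ by (a). The required reflection is $R_{2\alpha}\sigma$.
\end{proof}

\subsection{From Periods to a Field}

It is a classical theme that a sufficiently rich system of reflections determines a field \cite{Bachmann73}. We give a direct argument for our situation. Let
\[
T=\{\tan\theta:2\theta\in\Lambda\}\subseteq\R\cup\{\infty\},\qquad T^*=T\setminus\{0,\infty\},
\]
so that $\tan\theta\in T$ if and only if $2\theta\in\Lambda$. Since $\Lambda$ is a group, $T$ is mapped onto itself by $x\mapsto-x$ and, for each finite $t\in T$, by
\[
\rho_t(x)=\frac{x+t}{1-tx}.
\]

\begin{observation}\label{obs:slope}
Let $h\in\{b,c\}$. If $\Gamma_h$ contains the reflection with normal vector $(j_1,j_2,j_3)$, where $j_1\ne0$ and $j_3\ne0$, then $j_2/j_1\in T$.
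\end{observation}

To see this, note that the reflection takes $o$ to a point $[\ell,\alpha]\in F_h$ whose horizontal part is a nonzero multiple of $(j_1,j_2)$. Since $[\ell,-\alpha]$ is also in $F_h$, Lemma \ref{lem:mirror}(a) gives $2\alpha\in\Lambda$.

\begin{lemma}\label{lem:closure}
We have $\infty\in T$. For all $t,x\in T^*$, the numbers $1/x$, $t^2x$, and $bx$ are in $T^*$.
\end{lemma}

\begin{proof}
Let $r=\sqrt{1-c^2}/c$, so that $0<r<1$. Let $\lambda\in\Lambda$ with $\sin\lambda\ne0$. The points $[c,\lambda]$ and $[c,-\lambda]$ lie in $\Gamma_co$. They span the same plane as $e_2$ and
\[
m_\lambda=(r\cos\lambda,\,0,\,1).
\]
By Lemma \ref{lem:mirror}(b), the reflection $\sigma'_\lambda$ in this plane is in $\Gamma_c$. So is $\sigma'_\lambda\sigma$, which is the half-turn about $m_\lambda$.

First take $\lambda=4\gamma$, so that $-1<r\cos\lambda<0$. The plane of $\sigma_c$ is spanned by $e_2$ and a vector $(r',0,1)$ with $0<r'<1$. Thus $g=\sigma_c\sigma'_\lambda$ is a rotation about $e_2$ through an angle of absolute value in $(0,\pi)$. The points $go$ and $g^{-1}o$ of $F_c$ have the same height and opposite longitudes, so $\pi\in\Lambda$ by Lemma \ref{lem:mirror}(a). Hence $\infty\in T$, and $T$ is closed under $x\mapsto-1/x$ and therefore under $x\mapsto1/x$.

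Next let $t=\tan(\lambda/2)$ and $x=\tan(\mu/2)$ be in $T^*$. We show that $t^2/x\in T$; replacing $x$ by $1/x$ then gives $t^2x\in T$. We may assume $t^2\ne1$, so that $\sin\lambda$, $\cos\lambda$, and $\sin\mu$ are all nonzero. The point $y=[c,\mu]\in\Gamma_co$ is a positive multiple of $(r\cos\mu,r\sin\mu,1)$. It is not parallel to $m_\lambda$, and since $r<1$ it is not perpendicular to $m_\lambda$. So $y$ and its image under the half-turn about $m_\lambda$ are independent, and they span the same plane as $y$ and $m_\lambda$. The reflection in this plane is in $\Gamma_c$ by Lemma \ref{lem:mirror}(b). Its normal vector is
\[
(\sin\mu,\ \cos\lambda-\cos\mu,\ -r\sin\mu\cos\lambda).
\]
By Observation \ref{obs:slope}, $T$ contains
\[
w=\frac{\cos\lambda-\cos\mu}{\sin\mu}=\frac{x^2-t^2}{x(1+t^2)},
\qquad\text{and hence also}\qquad
\rho_{-w}(x)=\frac{x-w}{1+xw}=\frac{t^2}x .
\]

Finally let $x=\tan\theta\in T^*$. The reflection $R_{2\theta}\sigma\in\Gamma_b$ has normal vector $(-\sin\theta,\cos\theta,0)$. The map $\sigma_b$ fixes $e_2$ and sends $e_1$ to $(-b,0,\sqrt{1-b^2})$. Conjugating by it gives a reflection in $\Gamma_b$ with normal vector $(b\sin\theta,\ \cos\theta,\ -\sqrt{1-b^2}\sin\theta)$. By Observation \ref{obs:slope} we have $1/(bx)\in T$, and so $bx\in T$.
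\end{proof}

\begin{lemma}\label{lem:field}
The set $T\setminus\{\infty\}$ is a vector space over the field $\mathbb{Q}(b)$, under the usual operations of $\R$.
\end{lemma}

\begin{proof}
Let $\mathcal{G}$ be the group of real M\"obius transformations that map $T$ onto itself. Define
\[
M=\{s\ne0:(x\mapsto sx)\in\mathcal{G}\},\qquad U=\{u\in\R:(x\mapsto x+u)\in\mathcal{G}\}.
\]
Then $M$ is a multiplicative group and $U$ is an additive group. Conjugation shows that $sU=U$ for $s\in M$, and $U\subseteq T$ because $0\in T$. We have $-1\in M$. Lemma \ref{lem:closure}, applied to $t$ and $1/t$, shows that $t^2\in M$ for all $t\in T^*$. We will show that $U=T\setminus\{\infty\}$.

Let $s\in M$ and $t\in T^*$. Then $-t/s\in T^*$, so $\mathcal{G}$ contains the map
\[
\phi(x)=\rho_{-t/s}\big(s\,\rho_t(x)\big)=\frac{(s+t^2/s)\,x+(s-1/s)\,t}{1+t^2}.
\]
This map is affine, so $\phi(-\phi^{-1}(-x))=x+2\phi(0)$, and $2\phi(0)\in U$. Taking $s=t^2$ and multiplying by $s$, we find that $u=2t(t^2-1)$ is in $U$. So is $t^2u-u=2t(t^2-1)^2$.

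If $t^2\ne1$, then $\rho_t(t)=2t/(1-t^2)\in T^*$. Dividing its square by $t^2$ gives $4/(1-t^2)^2\in M$, and therefore $8t\in U$. If $t^2=1$, we apply this to $t/t_0^2$, where $t_0=\tan\gamma\in T^*$, and multiply by $t_0^2$. Thus $8t\in U\subseteq T$ for every $t\in T^*$. In particular $8/t\in T^*$, so $t/8\in T^*$, and so $t=8(t/8)\in U$. This proves that $U=T\setminus\{\infty\}$.

The set $K=\{\kappa\in\R:\kappa U\subseteq U\}$ is a ring, and it contains $b$ by Lemma \ref{lem:closure}. For nonzero $\kappa\in K$ and $u\in U$ we have $u/\kappa=1/(\kappa\cdot(1/u))\in U$. So $K$ is a field, and it contains $\mathbb{Q}(b)$.
\end{proof}

We can now complete the argument.

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
By Lemma \ref{lem:anti}, $2\delta\in\Lambda$, so the real number $\tan\delta$ is in $T$. By \eqref{eq:delta}, $\cos\delta\in\mathbb{Q}(b)$. Lemma \ref{lem:field} then gives
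\[
\tan\frac\delta2=\frac{\cos\delta}{1+\cos\delta}\,\tan\delta\in T,
\]
so $\delta\in\Lambda$. If a transversal existed, some rotation $B$ of it would contain $o$. We would then have $B_b=B_b+\delta=\overline{B_b}$, which is impossible.
\end{proof}

\section{Further Remarks and Open Questions}\label{sec:conc}

\subsection{Consequences for Planar Graphs}

Our examples do not contradict the theorems of MSW, which assume that a coloring exists. For $k=4$ they are also not planar, by the four-color theorem. They show that an argument from dual rank to colorability, in the presence of costs, must use more about the graph than a clique. For maximal planar graphs, on which MSW ran their enumeration, the triangular faces are enough.

\begin{observation}
Let $k=4$ and let $G$ be a maximal planar graph with $n\ge3$. Every feasible solution to (CP) of rank at most three is a reference solution.
\end{observation}

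\begin{proof}
Two adjacent points of $\Sph$ have exactly two common neighbors, and these complete the unique tetrahedron containing the pair. So the three edges of a face determine the same tetrahedron. The dual graph is connected, so all the vectors lie in a single tetrahedron.
\end{proof}

\subsection{Open Questions}

We do not know how large a graph must be to have a feasible solution of rank three and no $4$-coloring, and an explicit example would be of interest. One can also ask how small the genus or the Colin de Verdi\`ere invariant of such a graph can be. Finally, Theorem \ref{thm:sphere} rules out $0/1$-valued functions with sum one on every tetrahedron. Is every bounded function with constant sum on the tetrahedra continuous, and hence one of the functions described in \cite{CFMR03}?

\begin{thebibliography}{99}

\bibitem{Alizadeh95} F. Alizadeh. Interior point methods in semidefinite programming with applications to combinatorial optimization. {\em SIAM J. Optim.} 5 (1995), 13--51.

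\bibitem{Bachmann73} F. Bachmann. {\em Aufbau der Geometrie aus dem Spiegelungsbegriff}. Second edition, Springer, 1973.

\bibitem{dBE51} N. G. de Bruijn and P. Erd\H{o}s. A colour problem for infinite graphs and a problem in the theory of relations. {\em Indag. Math.} 13 (1951), 371--373.

\bibitem{Cabello03} A. Cabello. Kochen--Specker theorem for a single qubit using positive operator-valued measures. {\em Phys. Rev. Lett.} 90 (2003), 190401.

\bibitem{CFMR03} C. M. Caves, C. A. Fuchs, K. Manne, and J. M. Renes. Gleason-type derivations of the quantum probability rule for generalized measurements. arXiv:quant-ph/0306179, 2003.

\bibitem{CV22} D. Cherkashin and V. Voronov. On the chromatic number of 2-dimensional spheres. arXiv:2203.08666, 2022.

\bibitem{CV26} D. Cherkashin and V. Voronov. Exact chromatic numbers of small spheres. arXiv:2611.38307, 2026.

\bibitem{CDV90} Y. Colin de Verdi\`ere. Sur un nouvel invariant des graphes et un crit\`ere de planarit\'e. {\em J. Combin. Theory Ser. B} 50 (1990), 11--21.

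\bibitem{Davies26} J. Davies. Measurable obstructions for unmeasurable colourings. arXiv:2610.12301, 2026.

\bibitem{EI20} G. Exoo and D. Ismailescu. The chromatic number of the plane is at least 5: a new proof. {\em Discrete Comput. Geom.} 64 (2020), 216--226.

\bibitem{FLS04} U. Feige, M. Langberg, and G. Schechtman. Graphs with tiny vector chromatic numbers and huge chromatic numbers. {\em SIAM J. Comput.} 33 (2004), 1338--1368.

\bibitem{GJ79} M. R. Garey and D. S. Johnson. {\em Computers and Intractability}. Freeman, 1979.

\bibitem{GK96} R. D. Gill and M. S. Keane. A geometric proof of the Kochen--Specker no-go theorem. {\em J. Phys. A} 29 (1996), L289--L291.

\bibitem{KMS98} D. Karger, R. Motwani, and M. Sudan. Approximate graph coloring by semidefinite programming. {\em J. ACM} 45 (1998), 246--265.

\bibitem{KS67} S. Kochen and E. P. Specker. The problem of hidden variables in quantum mechanics. {\em J. Math. Mech.} 17 (1967), 59--87.

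\bibitem{KKV26} M. Koshelev, A. Kupavskii, and V. Voronov. Ordinary and measurable colorings of Euclidean three-space. arXiv:2610.18907, 2026.

\bibitem{Lovasz79} L. Lov\'asz. On the Shannon capacity of a graph. {\em IEEE Trans. Inform. Theory} 25 (1979), 1--7.

\bibitem{MSW22} R. Mirka, D. Smedira, and D. P. Williamson. Graph coloring and semidefinite rank. arXiv:2202.10515, 2022.

\bibitem{Raigorodskii12} A. M. Raigorodskii. On the chromatic numbers of spheres in $\R^n$. {\em Combinatorica} 32 (2012), 111--123.

\bibitem{Simmons76} G. J. Simmons. The chromatic number of the sphere. {\em J. Austral. Math. Soc.} 21 (1976), 473--480.

\bibitem{VND22} V. A. Voronov, A. M. Neopryatnaya, and E. A. Dergachev. Constructing 5-chromatic unit distance graphs embedded in the Euclidean plane and two-dimensional spheres. {\em Discrete Math.} 345 (2022), 113106.

\end{thebibliography}

\end{document}
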